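# On accelerated proximal algorithms for Poisson data with submodular or general convex regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a Kullback–Leibler data term plus a convex regularizer, for an arbitrary non-negative imaging matrix and a possibly null background. The cost of a method is the number of matrix products and of exact evaluations of a scaled entropic proximal operator. Let $S$ be the total number of counts. For every submodular regularizer, such as anisotropic total variation or any convex pairwise difference prior, we reach objective error $\varepsilon\le S$ at cost $\sqrt{S/\varepsilon}$, up to logarithmic factors. For an arbitrary convex regularizer, integer counts and $1/S\le\varepsilon\le S$, the cost is $\min\{S/\varepsilon,(S^2/\varepsilon)^{1/3}\}$, again up to logarithmic factors. No Lipschitz constant appears. The method needs a positive starting point and rough bounds on a minimizer and on the initial error, which enter only logarithmically. Both estimates are optimal, up to logarithms, among methods that treat indistinguishable components in the same way.

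*Keywords:* proximal algorithms, Poisson data, acceleration, submodular regularization, total variation

*MSC:* 65K10, 90C25, 68U10

## 1. Introduction

This paper is concerned with the problem

$$\min_{x\in\mathbb R^N_+}\ \mathcal F(x)\equiv \mathrm{KL}(x)+J(x),\qquad \mathrm{KL}(x)=\sum_{i=1}^M\Big\{y_i\ln\frac{y_i}{(Hx+b)_i}+(Hx+b)_i-y_i\Big\},\tag{1}$$

which models the recovery of a signal from data corrupted by Poisson noise. The imaging matrix $H$, the background $b$ and the data $y$ are non-negative. The regularizer $J$ is proper, convex and lower semi-continuous. We write $S=\sum_i y_i>0$ for the total number of counts and $y_{\min}$ for the smallest positive datum.

When $b=0$ the gradient of $\mathrm{KL}$ is not Lipschitz continuous. With this example in mind, Porta and Loris [1] proposed proximal methods whose steplength is found by a test of Khobotov [2] or Armijo type, and applied them to $\ell_1$ and total variation regularization. These rules, like their variable metric successors [3], remove the Lipschitz constant from the algorithm. They do not say whether it can be removed from the running time, or what rate is then attainable.

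The available bounds that are uniform in $H$ and $b$ are of order $1/\varepsilon$. For the unregularized likelihood, the EM method [4] needs $S\ln N/\varepsilon$ iterations [5]. The Bregman proximal method of [6] accepts a regularizer, but its bound is of order $NS/\varepsilon$, up to logarithms, already for the unregularized problem [5]. The Frank–Wolfe bound of [7] is of order at least $S^2/\varepsilon$. Other approaches to (1) can be found in [8, 9].

Accelerated Bregman methods [10] have a rate that depends on quantities observed along the run, and relative smoothness alone does not permit acceleration [11]. Accelerated methods that are independent of a non-negative matrix are known for least squares [12], for fair packing [13] and, recently, for packing and covering linear programs [14]. These works do not treat a proximal term that couples the unknowns.

We make the following assumption.

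**(A)** A point $x_0>0$ with $\mathcal F(x_0)<\infty$ and a number $D\ge2$ are known, such that (1) has a minimizer $\hat x\le Dx_0$ and $\mathcal F(x_0)-\mathcal F(\hat x)\le DS$.

In standard image restoration one can take $x_0$ constant and $D=N$ (Section 5). A *call* consists of one product with $H$, one with $H^T$ and one exact evaluation of the proximal operator (2) below. For $\varepsilon\le S$, and up to powers of $\ln(DS/\varepsilon)$, Theorem 1 gives the following numbers of calls.

| Regularizer | Calls for objective error $\varepsilon$ |
|---|---|
| convex and submodular | $\sqrt{S/\varepsilon}$ |
| convex (integer counts, $\varepsilon\ge 1/S$) | $\min\{S/\varepsilon,\ (S^2/\varepsilon)^{1/3}\}$ |

The first line is the accelerated rate $S/k^2$ after $k$ calls. It covers anisotropic total variation on any graph and all convex pairwise difference priors, whatever their weight. The second line covers, in particular, isotropic total variation. For an error of one unit of log-likelihood the two costs are $S^{1/2}$ and $S^{2/3}$, against $S$ for unregularized EM. To our knowledge these are the first bounds for such regularizers that improve on $1/\varepsilon$ uniformly in $H$ and $b$.

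Theorem 2 shows that both lines are optimal, up to logarithms, among the symmetric methods defined in Section 4. For these methods, therefore, the first line fails if submodularity is dropped.

The algorithm combines estimate sequences [15] in entropic geometry [16] with a metric built from the split of the gradient, in the spirit of [17]. Its main ingredient is a backtracking on the rows of $H$. When a trial point overloads some detectors, we keep the steplength and put a price on those detectors. The step is then built from the accepted trial point and a few of the rejected ones. Pricing overloaded constraints is an idea from positive linear programming [18] and from width reduction [19], where a similar balance produces an exponent $1/3$. Submodularity enters through the monotonicity theorem of Topkis [20], which ensures that relieving one detector never overloads another.

## 2. Mathematical tools

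Inequalities between vectors, and the operations $\wedge$ (minimum) and $\vee$ (maximum), act component-wise. We set $B=\{z:0\le z\le Dx_0\}$.

### 2.1. Scaled entropic proximal operators

Let $\mathrm{kl}(r,a)=r\ln(r/a)-r+a$ for $r\ge0$, $a>0$. For vectors $W,v>0$ we define

$$K_W(z,v)=\sum_jW_j\,\mathrm{kl}(z_j,v_j),\qquad \mathbf{prox}^W(v)=\operatorname*{argmin}_{z\in B}\ J(z)+K_W(z,v).\tag{2}$$

A function $\Phi$ on $B$ is called *entropic with weight* $W>0$ if it is the sum of $\sum_jW_jz_j\ln z_j$, an affine function and possibly a term $\alpha J$ with $\alpha>0$. When that term is present, $\Phi$ is minimized by one evaluation of $\mathbf{prox}^{W/\alpha}$.

**Lemma 1** (Three-point inequality)**.** *An entropic function $\Phi$ with weight $W$ has a unique minimizer $v$ on $B$. Moreover $v>0$ and $\Phi(z)\ge\Phi(v)+K_W(z,v)$ for all $z\in B$.*

*Proof.* Existence and uniqueness follow from compactness and strict convexity. Suppose that a component of $v$ vanishes. Along the segment from $v$ to $x_0$ the entropy then has initial slope $-\infty$, while the convex remainder grows at most linearly. This contradicts optimality, so $v>0$. The entropy is therefore differentiable at $v$, and the inequality is a rearrangement of the optimality condition. □

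### 2.2. Submodular regularizers

The function $J$ is *submodular* if $J(z\wedge v)+J(z\vee v)\le J(z)+J(v)$ for all $z,v\ge0$. Sums of submodular functions are submodular, and separable functions satisfy the relation with equality.

The function $z\mapsto\phi(z_j-z_l)$ is submodular for every convex $\phi$. Indeed, the two arguments of $\phi$ on the left of the relation lie between those on the right and have the same sum.

**Lemma 2** (Monotonicity, [20])**.** *Let $J$ be submodular, $\Phi$ entropic and $c\ge0$. If $v$ minimizes $\Phi$ and $v'$ minimizes $\Phi+\langle c,\cdot\rangle$ on $B$, then $v'\le v$.*

*Proof.* We have $\Phi(v\wedge v')-\Phi(v')\le\Phi(v)-\Phi(v\vee v')\le0$ and $\langle c,v\wedge v'\rangle\le\langle c,v'\rangle$. By uniqueness, $v'=v\wedge v'$. □

### 2.3. The data term

Until the end of Section 3, the index $i$ runs over the rows with $y_i>0$. Let $u(x)=Hx+b$. We write $\mathcal F=f+g$, where

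$$f(x)=-\sum_iy_i\ln u_i(x)$$

and $g$ is the sum of $J$ and an affine function.

Given a positive point $x\in B$, we define the *loads* of a point $z\in B$ and the *metric* at $x$ by

$$r_i(z)=\frac{u_i(z)}{u_i(x)},\qquad \omega_j(x)=\sum_i\frac{y_iH_{ij}}{u_i(x)}+\frac{S}{ND\,(x_0)_j}.\tag{3}$$

The denominators are positive because $\mathcal F(x_0)<\infty$. With this notation, $f(z)=f(x)-\sum_iy_i\ln r_i(z)$.

**Lemma 3.** *Let $z,v\in B$ with $v>0$, and let $0<\theta<1$. Then*

1. $\langle\omega(x),z\rangle\le S+\sum_iy_ir_i(z)$, *and in particular* $\langle\omega(x),x\rangle\le2S$;
2. $K_{\omega(x)}(z,v)\ge\sum_iy_i\,\mathrm{kl}(r_i(z),r_i(v))$;
3. $\omega((1-\theta)x+\theta z)\le\omega(x)/(1-\theta)$.

*Proof.* The first and third statements follow from (3) and non-negativity. The function $\mathrm{kl}$ is jointly convex and positively homogeneous, and $\mathrm{kl}(a,a)=0$. Hence $\sum_jH_{ij}\mathrm{kl}(z_j,v_j)\ge\mathrm{kl}(u_i(z),u_i(v))$. Multiplying by $y_i/u_i(x)$ and summing gives the second statement. □

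## 3. An accelerated algorithm with row-wise backtracking

### 3.1. Description of the method

Fix $0<\varepsilon\le S$ and set $\bar s=\lceil\log_2(D^2S/\varepsilon)\rceil$ and $\ell=4\bar s$. The method runs in stages $s=1,\dots,\bar s$. Stage $s$ has target accuracy $\varepsilon_s=2^{-s}D^2S$ and uses the parameters

$$\gamma=\frac1{12}\min\Big\{1,\frac{\varepsilon_s}S\Big\},\qquad\mu=\frac\gamma\ell,\qquad\tau=\frac\mu{20},\qquad\theta=\max\{\tau,\theta'\},\qquad R=\frac\tau{\theta^2}.\tag{4}$$

There are two variants, which differ only in the choice of $\theta'$:

$$\text{(I)}\quad\theta'=\sqrt{\frac{\tau}{200\ell^2}},\qquad\qquad\text{(II)}\quad\theta'=\min\Big\{\sqrt{\frac{\tau}{200\ell^2}},\ \Big(\frac{\tau y_{\min}}S\Big)^{1/3}\Big\}.$$

We call a stage *plain* if $\theta=\tau$, and *backtracking* otherwise. The parameters $\theta$ and $\mu$ do not increase with $s$, and

$$\ell\ge8,\qquad\gamma\le\tfrac1{12},\qquad\theta\ell\le\tfrac1{20},\qquad\theta R\le1.\tag{5}$$

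In a plain stage $\theta R=1$. If $\varepsilon_s\ge S$, then $\tau=1/(240\ell)\ge\theta'$ and the stage is plain. Consequently, in a backtracking stage,

$$R\ge200\ell^2,\qquad\varepsilon_s=240\,\ell\,\tau S.\tag{6}$$

At iteration $k$ the method holds a point $x_k$, an entropic function $\Phi_k$ and its minimizer $z_k$. Loads are taken relative to $x=x_k$. We define

$$q_i=1-\theta+\theta\min\{r_i(z_k),2R\},\qquad\bar\lambda_i=\frac1{q_i}-\gamma.\tag{7}$$

By (5), $q_i\in[\frac34,3]$ and $\bar\lambda_i\in[\frac14,\frac43]$. For prices $0\le\lambda\le\bar\lambda$ we use the following model of $\mathcal F$:

$$m_\lambda(z)=f(x_k)+\sum_iy_i\Big[1-\ln q_i-\frac{r_i(z)}{q_i}+\lambda_i\big(r_i(z)-6\ell\big)\Big]+\mu K_{\omega(x_k)}(z,x_k)+g(z).\tag{8}$$

A row is *free* if $\lambda_i<\bar\lambda_i$.

---

**Algorithm 1.** Accelerated proximal method with row-wise backtracking

Set $k=0$, $z_0=x_0$ and $\Phi_0=\mathcal F(x_0)+\mu K_{\omega(x_0)}(\cdot,x_0)$, with the value of $\mu$ of the first stage.

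**for** $s=1,\dots,\bar s$, repeat the following $\lceil2/\theta\rceil$ times:

STEP 1. Compute (7). Set $n=0$ and $\lambda^0=0$.

STEP 2. Compute $z^n=\operatorname{argmin}_B\ (1-\theta)\Phi_k+\theta m_{\lambda^n}$. If the stage is plain, or if $r_i(z^n)\le R$ for all free rows, go to STEP 4.

STEP 3 (round $n$). Let the *level* $p_n\ge1$ be the integer for which the largest load $r_i(z^n)$ of a free row lies in $(2^{p_n-1}R,\,2^{p_n}R]$. Let $I_n$ be the set of free rows with $r_i(z^n)>2^{p_n-1}R$. A row of $I_n$ is *continuing* if $n\ge1$, $p_{n-1}=p_n$ and it belongs to $I_{n-1}$. Otherwise it is *new*. Set

$$\delta^n_i=\begin{cases}\min\{\bar\lambda_i-\lambda_i^n,\ \theta R\}&\text{for new rows},\\ \min\{\bar\lambda_i-\lambda_i^n,\ 2\delta_i^{n-1}\}&\text{for continuing rows},\\0&\text{for }i\notin I_n.\end{cases}$$

Put $\lambda^{n+1}=\lambda^n+\delta^n$, increase $n$ by one and go to STEP 2.

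STEP 4. Set $\nu=n$. For each level $p$ that has occurred, let $n(p)$ be its first round and let $\eta_p=2^{-p}/(2\ell)$. Set

$$\tilde z=z^\nu+\sum_p\eta_p\,(z^{n(p)}-z^\nu),\qquad x_{k+1}=(1-\theta)x_k+\theta\tilde z,$$

$$\Phi_{k+1}=(1-\theta)\Phi_k+\theta m_{\lambda^\nu},\qquad z_{k+1}=z^\nu,$$

and increase $k$ by one.

**end for.** Return $x_k$.

---

In each round, every row of the non-empty set $I_n$ either has its price raised by at least $\theta R$ or ceases to be free. The inner loop is therefore finite. Up to an irrelevant constant, $\Phi_k$ is described by two vectors and one scalar. An iteration with $\nu$ rounds needs at most $\nu+2$ calls.

### 3.2. Analysis of one iteration

**Lemma 4.** *At every iteration:*

1. *every $z\in B$ satisfies $z\le e^\ell x_k$ and $r_i(z)\le e^\ell$, and at most $2\ell$ levels occur;*
2. $r_i(z_k)\le2/\theta$;
3. *$\Phi_k$ and the functions minimized in STEP 2 are entropic, with weights at least $\mu\,\omega(x_k)/3$.*

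*Proof.* Since $\sum_p\eta_p\le\frac12$, the point $\tilde z$ is a convex combination of trial points in which $z^\nu$ has weight at least $\frac12$. Thus $x_{k+1}\in B$ and $x_{k+1}\ge(1-\theta)x_k$.

By (5), $(1-\theta)^{\lceil2/\theta\rceil}\ge e^{-3}$, so $x_k\ge e^{-3\bar s}x_0$. As $\ln D\le\bar s$, the two bounds in the first statement follow. A level $p$ satisfies $2^p\le2^{p-1}R<e^\ell$, and hence $p<2\ell$.

The second statement is clear for $k=0$. Afterwards it follows from $u(x_{k+1})\ge\frac\theta2u(z_{k+1})$, because $\theta$ does not increase.

Let $W_k$ be the weight of $\Phi_k$. Suppose that $W_k\ge\mu\,\omega(x_k)/3$, as is true for $k=0$. The functions in STEP 2 have weight

$$W_{k+1}=(1-\theta)W_k+\theta\mu\,\omega(x_k)\ge\tfrac\mu3(1+2\theta)\,\omega(x_k)\ge\tfrac\mu3\,\omega(x_{k+1}).$$

The last inequality uses Lemma 3 and $(1+2\theta)(1-\theta)\ge1$. Since $\mu$ does not increase, the induction is complete. □

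The next lemma shows that the model is almost a minorant of $\mathcal F$, whatever the prices.

**Lemma 5.** *If $0\le\lambda\le\bar\lambda$, then $m_\lambda(\hat x)\le\mathcal F(\hat x)+6\gamma S$.*

*Proof.* Put $r_i=r_i(\hat x)\in(0,e^\ell]$. By Lemmas 3 and 4,

$$\mu K_{\omega(x_k)}(\hat x,x_k)\le\mu\ell\langle\omega(x_k),\hat x\rangle+\mu\langle\omega(x_k),x_k\rangle\le\gamma\sum_iy_ir_i+2\gamma S.$$

It is therefore enough to prove

$$1-\ln q_i-\bar\lambda_ir_i+\lambda_i(r_i-6\ell)\le-\ln r_i+4\gamma.$$

The left side is affine in $\lambda_i$, so we check the two endpoints. For $\lambda_i=0$, the inequality $1-t\le-\ln t$ bounds it by $-\ln r_i-\ln(1-\gamma q_i)$, which is at most $-\ln r_i+4\gamma$. For $\lambda_i=\bar\lambda_i$ it equals $1-\ln q_i-6\ell\bar\lambda_i\le2-\frac32\ell\le-\ell\le-\ln r_i$. □

The following scalar inequality replaces the descent lemma. It is proved in Appendix A.

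**Lemma 6.** *Let $0<a\le2/\theta$ and $q=1-\theta+\theta\min\{a,2R\}$. For every $r\ge0$,*

$$-\ln(1-\theta+\theta r)\le\theta\Big(1-\ln q-\frac rq\Big)+\frac\mu4\,\mathrm{kl}(r,a)+\theta\Big(\frac1q-\gamma\Big)(r-2R)_+.\tag{9}$$

*In a plain stage the last term may be omitted.*

We now measure the progress made by the backtracking. Define

$$\Psi=(1-\theta)\Phi_k+\theta m_0,\qquad\varphi(\lambda)=\min_{z\in B}\Big\{\Psi(z)+\theta\sum_iy_i\lambda_ir_i(z)\Big\},\qquad\Lambda_k=\theta\sum_iy_i\lambda_i^\nu.$$

The function $\varphi$ is non-decreasing, and $\varphi(\lambda^n)$ is attained at $z^n$. Moreover

$$\min_B\Phi_{k+1}=\varphi(\lambda^\nu)-6\ell\Lambda_k.\tag{10}$$

**Lemma 7.** $\displaystyle\sum_p\eta_p\big[\varphi(\lambda^\nu)-\varphi(\lambda^{n(p)})\big]\ge\frac R{16\ell}\,\Lambda_k.$

*Proof.* Let $\Delta_n=\varphi(\lambda^{n+1})-\varphi(\lambda^n)\ge0$. Consider a round $n$ of level $p$, and put $T_p=2^{p-1}R$.

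Let $\delta$ agree with $\delta^n$ on the new rows and vanish elsewhere. By Lemmas 1, 3 and 4,

$$\Delta_n\ge\varphi(\lambda^n+\delta)-\varphi(\lambda^n)\ge\sum_iy_i\min_{r\ge0}\Big\{\frac\mu3\mathrm{kl}(r,r_i(z^n))+\theta\delta_ir\Big\}=\frac\mu3\sum_iy_ir_i(z^n)\big(1-e^{-3\theta\delta_i/\mu}\big).$$

Here $3\theta\delta_i/\mu\le3/20$, and $1-e^{-t}\ge t/2$ on $[0,1]$. Hence

$$\Delta_n\ge\frac{T_p}2\,\theta\sum_{i\text{ new}}y_i\delta^n_i.\tag{11}$$

If there are continuing rows, then round $n-1$ also has level $p$. Using $z^n$ as a competitor in the definition of $\varphi(\lambda^{n-1})$, we find

$$\Delta_{n-1}\ge\theta\sum_iy_i\delta_i^{n-1}r_i(z^n)\ge\frac{T_p}2\,\theta\sum_{i\text{ continuing}}y_i\delta_i^n.\tag{12}$$

Summing (11) and (12) over the rounds of level $p$ gives

$$T_p\,\theta\sum_{n:\,p_n=p}\ \sum_iy_i\delta_i^n\le4\sum_{n:\,p_n=p}\Delta_n\le4\big[\varphi(\lambda^\nu)-\varphi(\lambda^{n(p)})\big].$$

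We multiply by $\eta_p/4$, use $\eta_pT_p=R/(4\ell)$ and sum over $p$. □

**Lemma 8.** *The quantities $\Gamma_k=\min_B\Phi_k-\mathcal F(x_k)$ satisfy*

$$\Gamma_{k+1}\ge(1-\theta)\Gamma_k+\frac R{32\ell}\,\Lambda_k.\tag{13}$$

*Proof.* Let $\tilde r_i=r_i(\tilde z)$ and $a_i=r_i(z_k)$. We apply Lemma 1 to $\Phi_k$, followed by Lemmas 4 and 3 and the bound $(1-\theta)/3\ge\frac14$. Dropping the non-negative term $\mu K$ in $m_0$, we obtain

$$\Psi(\tilde z)\ge(1-\theta)\big(\Gamma_k+\mathcal F(x_k)\big)+\theta\big(f(x_k)+g(\tilde z)\big)+\sum_iy_i\Big[\theta\Big(1-\ln q_i-\frac{\tilde r_i}{q_i}\Big)+\frac\mu4\mathrm{kl}(\tilde r_i,a_i)\Big].$$

The function $g$ is convex, and $f(x_{k+1})=f(x_k)-\sum_iy_i\ln(1-\theta+\theta\tilde r_i)$. Lemma 6 thus gives

$$\Psi(\tilde z)+\theta\sum_iy_i\bar\lambda_i(\tilde r_i-2R)_+\ge(1-\theta)\Gamma_k+\mathcal F(x_{k+1}).\tag{14}$$

In a plain stage the sum may be omitted, $\Lambda_k=0$ and $\Psi(\tilde z)=\min_B\Phi_{k+1}$. This proves (13) in that case.

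In a backtracking stage, write $\tilde z=\sum_n\pi_nz^n$ with the convex weights of STEP 4, and fix a row $i$. The trial points at which this row is free contribute at most

$$R+\sum_p\eta_p2^pR\le2R$$

to $\tilde r_i=\sum_n\pi_nr_i(z^n)$, since there are at most $2\ell$ levels. At the other trial points $\lambda_i^n=\bar\lambda_i$. It follows that

$$\sum_n\pi_n\lambda_i^nr_i(z^n)\ge\bar\lambda_i(\tilde r_i-2R)_+.$$

By convexity of $\Psi$, the left side of (14) is then at most $\sum_n\pi_n\varphi(\lambda^n)$. By Lemma 7 this is at most $\varphi(\lambda^\nu)-R\Lambda_k/(16\ell)$. The conclusion follows from (10), because $6\ell\le R/(32\ell)$ by (6). □

### 3.3. The main result

**Theorem 1.** *Assume (A), let $0<\varepsilon\le S$ and put $L=\ln(DS/\varepsilon)$. Suppose that the operator (2) is evaluated exactly. Then both variants of Algorithm 1 return a point $x$ with $\mathcal F(x)-\mathcal F(\hat x)\le\varepsilon$. Moreover, there is an absolute constant $C$ for which the following holds.*

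*(i) If $J$ is submodular, the number of calls of variant (I) is at most*

$$C\,L^{9/2}\sqrt{S/\varepsilon}.$$

*(ii) For every convex $J$, the number of calls of variant (II) is at most*

$$C\,L^{9/2}\min\Big\{\frac S\varepsilon,\ \sqrt{\frac S\varepsilon}+\Big(\frac{S^2}{y_{\min}\,\varepsilon}\Big)^{1/3}\Big\}.$$

*Proof.* Let $E_k=\Phi_k(\hat x)-\mathcal F(\hat x)$. Since $\Gamma_0=0$, Lemma 8 shows that $\Gamma_k\ge0$ for all $k$. Also,

$$\Gamma_k+\big(\mathcal F(x_k)-\mathcal F(\hat x)\big)\le E_k.\tag{15}$$

We have $\mathrm{kl}(t,1)\le D^2$ on $[0,D]$, so (A) and Lemma 3 give $E_0\le DS+2\mu D^2S\le D^2S=2\varepsilon_1$. During stage $s$, Lemma 5 gives

$$E_{k+1}\le(1-\theta)E_k+\theta\varepsilon_s/2.$$

If $E_k\le2\varepsilon_s$ at the start of the stage, this bound persists throughout the stage. At its end, $E_k\le(2e^{-2}+\frac12)\varepsilon_s\le\varepsilon_s$. By induction and (15), the final error is at most $\varepsilon_{\bar s}\le\varepsilon$.

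We next show that, in both cases, each stage needs $O(\ell^2/\theta)$ calls. This is clear for a plain stage, so consider a backtracking stage.

(i) Raising $\lambda$ adds to the function of STEP 2 an affine term with non-negative gradient. By Lemma 2, $z^{n+1}\le z^n$. The loads therefore do not increase from one round to the next, and neither does the level. Within one level the sets $I_n$ are nested and decreasing.

Suppose that a level has $j+1$ rounds. A row selected in the last of them is still free after price increases with sum $\theta R(2^j-1)$. This sum is thus less than $\frac43$. Since $\theta R=\sqrt{\tau R}\ge\sqrt\tau$ and $\ln(1/\tau)=O(\ell)$, we get $j=O(\ell)$. There are at most $2\ell$ levels, so each of the $\lceil2/\theta\rceil$ iterations has $O(\ell^2)$ rounds.

(ii) We sum (13) over the stage. Using $0\le\Gamma_k\le2\varepsilon_s$ and $\theta\lceil2/\theta\rceil\le3$, we obtain

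$$\frac R{32\ell}\sum_k\Lambda_k\le8\varepsilon_s.$$

Within one iteration, a selected row $i$ is selected at most $1+\lambda_i^\nu/(\theta R)$ times. It also satisfies $\lambda^\nu_i\ge\min\{\theta R,\frac14\}\ge\theta R/4$. The number of rounds of the iteration is therefore at most

$$\sum_i\frac{5\lambda_i^\nu}{\theta R}\le\frac{5\Lambda_k}{\tau y_{\min}}.$$

By (6), the total number of rounds in the stage is

$$O\Big(\frac{\ell\,\varepsilon_s}{R\,\tau y_{\min}}\Big)=O\Big(\frac{\ell^2S\,\theta^2}{\tau y_{\min}}\Big)=O\Big(\frac{\ell^2}\theta\Big).$$

The last step uses $\theta^3\le\tau y_{\min}/S$, which holds in the backtracking stages of variant (II).

There are fewer than $\ell$ stages, and $\theta$ is smallest in the last one. The total cost is thus $O(\ell^3/\theta)$, with the final value of $\theta$. In the last stage $1/\tau\le480\,\ell S/\varepsilon$. The two bounds now follow from $1/\theta=\min\{1/\tau,1/\theta'\}$ and $\ell=O(L)$. □

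*Remark 1.* For integer counts $y_{\min}\ge1$. If in addition $\varepsilon\ge1/S$, then $\sqrt{S/\varepsilon}\le(S^2/\varepsilon)^{1/3}$. This gives the form of (ii) stated in the introduction.

## 4. Lower bounds for symmetric methods

Consider a method that knows $y$, $b$ and $J$, and has access to $H$ only through products. At step $l=1,\dots,k$ it chooses $x^l\in\mathbb R^N$ and $w^l\in\mathbb R^M$, and receives $Hx^l$ and $H^Tw^l$. It then outputs $x^{k+1}\ge0$. All other computations, including those involving $J$, are free.

We call the method *symmetric* if the following two conditions hold.

- For $l\le k+1$, the vector $x^l$ is invariant under every permutation of components that preserves $J$ and $H^Tw^1,\dots,H^Tw^{l-1}$.
- For $l\le k$, the vector $w^l$ is invariant under every permutation that preserves $y$, $b$ and $Hx^1,\dots,Hx^{l-1}$.

This assumption plays the role of the linear span condition in the chain constructions of [15], but it allows nonlinear operations. It holds for methods that start from a constant vector and use component-wise operations, scalar parameters of any kind, and Euclidean or entropic proximal operators of $J$ with diagonal scalings computed in the same way. With a constant starting point, examples are EM, the proximal Khobotov and Armijo methods of [1] with exact proximal steps, and Algorithm 1. One call takes at most two steps. Ordered-subset and randomized block methods are not covered.

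**Lemma 9.** *If $b=0$ and $\sigma_i\ge-\frac12$ for all $i$, then $\mathrm{KL}(x)+\langle\sigma,Hx\rangle\ge\sum_iy_i(\sigma_i-\sigma_i^2)$ for all $x\ge0$.*

*Proof.* Minimizing each term with respect to $(Hx)_i$ gives the lower bound $\sum_iy_i\ln(1+\sigma_i)$. Moreover $\ln(1+t)\ge t-t^2$ for $t\ge-\frac12$. □

**Theorem 2.** *Let $k\ge1$. There are instances of (1) with $b=0$, integer counts and unit column sums of $H$, on which the output $x$ of every symmetric method with $k$ steps satisfies the following bounds.*

*(i) For $J=0$, some $N\le k+4$, and $S$ any positive multiple of $N+1$,*

$$\mathcal F(x)-\min\mathcal F\ge\frac S{4(k+5)^2}.$$

*(ii) For any integer $n\ge2$, $S=2n(k+2)$, $N=n^2(k+2)$, and $J$ the $\ell_1$-norm of a suitable linear map,*

$$\mathcal F(x)-\min\mathcal F\ge\frac1{160}\min\Big\{\frac S{k+2},\ \frac{S^2}{(k+2)^3}\Big\}.$$

*Proof.* (i) Take $N\in\{k+3,k+4\}$ odd, and let $(Hx)_i=(x_i+x_{i+1})/2$ with indices modulo $N$. Put $a=S/(N+1)$. For $1\le j\le N$, let $\hat x_j=2a$ if $j$ is odd and $\hat x_j=0$ otherwise. Set $y=H\hat x$. Then $\min\mathcal F=0$, $y_N=2a$, and $y_i=a$ for $i<N$.

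The rows and columns of $H$ form a cycle of length $2N$, in which we measure distances from row $N$. We claim that $x^l$ is constant on the columns at distance at least $l$, and that $w^l$ is constant on the rows at distance at least $l$. For $l=1$ this follows from symmetry. If it holds up to step $l$, all the products received are constant at distance at least $l+1$. Symmetry then gives the claim for $l+1$.

Let $h=(N+1)/2$. The columns $h$ and $h+1$ are at distance at least $N-2\ge k+1$, so the output has $x_h=x_{h+1}$. For any vector $v$, the alternating sum of the $(Hv)_i$ with $i\ne h$, taken around the cycle, equals $\pm(v_{h+1}-v_h)/2$. Hence there is $\sigma\in\{0,\pm1\}^N$ with $\langle\sigma,Hx\rangle=0$ and $\langle\sigma,y\rangle=a$. Lemma 9, applied to $a\sigma/(2S)$, gives

$$\mathcal F(x)\ge\frac{a^2}{4S}=\frac S{4(N+1)^2}.$$

(ii) Let $T=k+2$. The matrix is block diagonal, with layers $t=1,\dots,T$. Layer $t$ has columns $(t,i,j)$ and rows $(t,i,+)$ and $(t,i,-)$, where $1\le i,j\le n$. A column with $i\ne j$ has the entry $\frac12$ in the rows $(t,i,+)$ and $(t,j,-)$. A column with $i=j$ has the entry $1/(2n)$ in every row of its layer. All column sums equal $1$ and all row sums equal $n/2$.

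Let every datum be $1$, and set

$$P_{t,i}=\sum_jx_{t,i,j},\qquad Q_{t,j}=\sum_ix_{t,i,j},\qquad J(x)=\sum_{i\ne1}|P_{1,i}|+\sum_{t<T}\sum_i|P_{t+1,i}-Q_{t,i}|.$$

The vector with $\hat x_{t,1,1}=2n$ for all $t$, and zeros elsewhere, has $\mathcal F(\hat x)=0$.

We claim that $x^l$ and $w^l$ are constant on each layer $t>l$. Suppose that this holds for all earlier steps. Since the row sums are equal, and so are the column sums, the products received so far are constant on each layer $t\ge l$. This proves the claim for $w^l$.

For $2\le t\le T+1$, the function $J$ is unchanged if one permutation is applied to the index $j$ in layer $t-1$ and to the index $i$ in layer $t$, when that layer exists. For $t>l$ these permutations also preserve the products received. They act transitively on the columns of each layer $t>l$, which proves the claim for $x^l$.

The output $x$ is therefore constant on layer $T$. With $u=Hx$, this gives $P_{T,1}=2u_{T,1,+}$. In every layer $2(u_{t,1,+}-u_{t,1,-})=P_{t,1}-Q_{t,1}$. Define $\sigma$ as the coefficient vector of the linear form

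$$\langle\sigma,u\rangle=\sum_i(u_{1,i,+}+u_{1,i,-})-2\sum_{t<T}(u_{t,1,+}-u_{t,1,-})-2u_{T,1,+}.$$

At the output, this form equals

$$\sum_{i\ne1}P_{1,i}+\sum_{t<T}(Q_{t,1}-P_{t+1,1})\le J(x).$$

The entries of $\sigma$ are at least $-2$. Their sum is $2n-2\ge n$, and the sum of their squares is $2n+8T-4$. We apply Lemma 9 to $c\sigma$, with $c=n/(4n+16T)\le\frac14$:

$$\mathcal F(x)\ge\mathrm{KL}(x)+c\langle\sigma,Hx\rangle\ge cn-c^2(2n+8T)=\frac{n^2}{8n+32T}\ge\frac1{40}\min\Big\{n,\frac{n^2}T\Big\}.$$

It remains to substitute $n=S/(2T)$. □

*Remark 2.* Both families satisfy (A) with $(x_0)_j=S/N$ and $D=N$, so the factor $L$ of Theorem 1 is logarithmic for them. Among symmetric methods, Theorem 1(i) is therefore optimal up to logarithms. The same holds for Theorem 1(ii) with integer counts, in the range $1/S\le\varepsilon\le S$.

## 5. Signal recovering applications

### 5.1. Choice of the starting point

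The restoration problems considered in [1] have the form

$$J(x)=\beta\|x\|_1+J_R(x),\tag{16}$$

where $\beta\ge0$ and $J_R$ is finite, convex, non-negative and zero on constant vectors. Put $c_j=\beta+\sum_{i=1}^MH_{ij}$. We assume that $c>0$ and that $\mathcal F$ is not identically $+\infty$.

**Corollary 1.** *For the regularizer (16), assumption (A) holds with*

$$(x_0)_j=\frac S{\sum_lc_l},\qquad D=\max\Big\{2,\ \frac{\sum_lc_l}{\min_lc_l}\Big\}.$$

*In particular, suppose that $N\ge2$, that the columns of $H$ have equal sums and that $J_R$ is submodular. Then error $\varepsilon\le S$ is reached in $O\big(\ln^{9/2}(NS/\varepsilon)\sqrt{S/\varepsilon}\big)$ calls, uniformly in $H$, $b$, $\beta$ and $J_R$.*

*Proof.* The objective is coercive and lower semi-continuous, so a minimizer $\hat x$ exists. The function $t\mapsto J_R(t\hat x)$ is non-decreasing for $t\ge0$. The derivative at $t=1$ of the remaining terms of $\mathcal F(t\hat x)$ is at least $\langle c,\hat x\rangle-S$. Hence $\langle c,\hat x\rangle\le S$, which gives $\hat x\le Dx_0$.

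Finally, $\langle c,x_0\rangle=S$, $J_R(x_0)=0$ and $u(\hat x)\le Du(x_0)$. Therefore $\mathcal F(x_0)-\mathcal F(\hat x)\le S+S\ln D\le DS$. □

For compressed sensing ($J_R=0$) no condition on the column sums is needed, since one can pass to the variables $c_jx_j$.

### 5.2. Image deblurring

By Section 2.2, the accelerated bound applies to every prior of the form

$$J_R(x)=\sum_{j,l}\phi_{jl}(x_j-x_l),\qquad\phi_{jl}\ge0\ \text{convex},\quad\phi_{jl}(0)=0.$$

This includes the quadratic, Huber and log-cosh priors. It also includes the anisotropic total variation $\mathrm{TV}(x)=\sum_{j,l}w_{jl}|x_j-x_l|$, with weights $w_{jl}\ge0$ on any neighborhood system. The isotropic discretization used in [1] is not of this form, and for it we claim only Theorem 1(ii).

For anisotropic total variation, the operator (2) reduces to ordinary weighted denoising, which can be solved by parametric maximum flow [21]. The reduction rests on the level-set structure of total variation described there. The linear term in (16) only changes the argument $v$.

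**Lemma 10.** *Let $J=\mathrm{TV}$ and $B=[0,d]^N$. If $\xi$ minimizes $\mathrm{TV}(\xi)+\frac12\sum_jW_j(\xi_j-\ln v_j)^2$ over $\mathbb R^N$, then $\mathbf{prox}^W(v)_j=\min\{e^{\xi_j},d\}$.*

*Proof.* Let $z_j=\min\{e^{\xi_j},d\}$ and $\zeta_j=W_j(\ln v_j-\xi_j)$. Then $\zeta\in\partial\mathrm{TV}(\xi)$. Since $z$ is obtained by applying one non-decreasing function to all components of $\xi$, we have $\partial\mathrm{TV}(\xi)\subset\partial\mathrm{TV}(z)$. The quantity $\zeta_j+W_j\ln(z_j/v_j)=W_j(\ln z_j-\xi_j)$ is non-positive, and vanishes unless $z_j=d$. These are the optimality conditions for (2). □

## 6. Conclusions

Under assumption (A), Poisson restoration with a convex submodular regularizer admits the rate $S/k^2$, up to logarithms, for every non-negative imaging matrix and background. For a general convex regularizer and integer counts, the corresponding rate is $\min\{S/k,S^2/k^3\}$ for $k$ up to the order of $S$. Symmetric methods cannot improve either rate by more than logarithmic factors.

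The bounds count exact proximal evaluations and do not include the work needed to compute them. The constants and logarithmic factors are large, and no numerical experiments have been carried out. Two questions remain open here: the effect of inexact proximal steps, and whether the rate $S/k^2$ also holds for isotropic total variation.

## Appendix A. Proof of Lemma 6

Put $t=\min\{a,2R\}$ and $Q(r)=1-\theta+\theta r$, so that $q=Q(t)$. Let

$$\chi(r)=\frac{Q(r)}q-1-\ln\frac{Q(r)}q .$$

The affine function $A(r)=1-\ln q-r/q$ satisfies $A(1)\le0$. Therefore

$$-\ln Q(r)=A(Q(r))+\chi(r)\le\theta A(r)+\chi(r).$$

By (4) and (5), $4\tau+\theta\gamma\le\mu/5+\mu/20=\mu/4$. It is thus enough to prove

$$\chi(r)\le(4\tau+\theta\gamma)\,\mathrm{kl}(r,a)+\theta(1/q-\gamma)(r-2R)_+.\tag{A.1}$$

We have $\chi(t)=0$ and

$$\chi'(r)=\frac\theta q-\frac\theta{Q(r)}=\frac{\theta^2(r-t)}{q\,Q(r)}.$$

Suppose first that $r\le2R$. On $(0,2R]$ we have $|\chi'(r)|\le2\theta^2|r-t|$ and $|\ln(r/t)|\ge|r-t|/(2R)$. Integrating from $t$ gives

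$$\chi(r)\le4\tau\,\mathrm{kl}(r,t)\le4\tau\,\mathrm{kl}(r,a).\tag{A.2}$$

The second inequality holds because either $t=a$ or $r\le t\le a$.

Suppose now that $r>2R$. If $a\ge2R$, then $\chi(2R)=0$. Otherwise (A.2) gives $\chi(2R)\le4\tau\,\mathrm{kl}(2R,a)\le4\tau\,\mathrm{kl}(r,a)$. Furthermore,

$$\chi'(\rho)-\theta(1/q-\gamma)=\theta\big(\gamma-1/Q(\rho)\big).$$

This is always at most $\theta\gamma$. Since $\gamma\le\frac1{12}$, it is non-positive for $\rho\le11/\theta$. For $\rho\ge11/\theta$ we have $\ln(\rho/a)\ge1$, because $a\le2/\theta$. Hence $(r-11/\theta)_+\le\mathrm{kl}(r,a)$. Integrating $\chi'$ from $2R$ to $r$ now proves (A.1).

In a plain stage $R=1/\theta$, $t=a$ and $\tau=\theta$. For $r\ge a$, the bound $Q(r)\ge\theta r$ gives

$$\chi'(r)\le\frac{\theta(r-a)}{qr}\le\frac43\,\theta\ln\frac ra .$$

Together with (A.2), this shows that $\chi(r)\le4\tau\,\mathrm{kl}(r,a)$ for all $r\ge0$. □
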